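# Aliasing and Identifiability in the Wasserstein-2 Reconstruction of Scalar Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-decoupled squared Wasserstein-2 loss fits a stochastic differential equation (SDE) to marginal distributions observed on a uniform time grid. We ask when a vanishing loss identifies the equation. We consider smooth, autonomous, ergodic scalar SDEs with discrete spectrum, and competitors whose diffusion coefficient is comparable to the true one. The answer depends on the time needed to come in from an endpoint of the state space.

Suppose this time has unbounded mean and bounded variance at some endpoint. Then there is a non-stationary initial law for which, at every step size, a continuum of wrong SDEs match all grid marginals exactly. If there is no such endpoint, the marginals on an infinite grid determine both coefficients, for every initial law that does not reach equilibrium faster than all exponentials. For symmetric SDEs and SDEs with an entrance endpoint, this excludes only the invariant law. For unit noise and drift $-x(1+x^2)^{(\alpha-1)/2}$ with $\alpha>0$, non-stationary aliasing occurs exactly when $1/3<\alpha\le 1$.

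**Keywords:** Wasserstein distance, stochastic differential equation, inverse problem, identifiability, aliasing

## 1. Introduction

Many models of noisy dynamics take the form

$$
dX(t)=f(X(t))\,dt+\sigma(X(t))\,dB(t), \tag{1}
$$

where the drift $f$ and the diffusion $\sigma$ must be learned from data. Xia, Li, Shen and Chou (2024a) proposed learning them by minimizing a sum of squared $W_2$ distances between observed and simulated marginals at equally spaced times. They bounded this loss in terms of the coefficient errors, and later treated jump-diffusions (Xia et al., 2024b). Their first paper closes by asking whether minimizing the Wasserstein distance is also sufficient for reconstruction. We study this question for the grid loss that their method minimizes.

A stationary initial law is an obvious obstruction. Most results away from stationarity use the marginals on a whole time interval. Hashimoto et al. (2016) and Lavenant et al. (2024) identify a gradient drift when the noise is known. Guan et al. (2024) treat linear SDEs. Guan et al. (2025) identify a gradient drift and a constant diffusivity from any non-stationary flow. They also show that three random times suffice within a countable set of candidates. Yu and Li (2026) allow state-dependent diffusion and obtain uniqueness for a comeager set of initial densities. None of these results decides what a fixed grid reveals about an arbitrary initial law when both coefficients are unknown functions.

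Failure of identification on a uniform grid is called aliasing. In linear systems it is caused by rotation (Phillips, 1973). It does not occur for reversible processes, including scalar diffusions, when the transition kernel is observed (Florens et al., 1998; Hansen et al., 1998). The reason is that the generator has real spectrum in $L^2$.

We show that the marginals of a scalar diffusion can nevertheless be aliased, and we give an integral test for when this happens. Probability densities evolve in $L^1$, where the generator may have complex eigenvalues (Davies and Simon, 1986). The issue is whether the corresponding oscillations are compatible with positivity. They are compatible when mass placed far out in the tail arrives at a predictable time, so that the tail can store a periodic signal.

The resulting test compares the mean and the variance of a passage time. The same comparison, for outward passage times of transient diffusions, governs their tail $\sigma$-fields (Fristedt and Orey, 1978; Rösler, 1979).

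## 2. Definitions and Outline

Let $I=(l,r)$ be an open interval. We compare Eq. (1) with

$$
d\hat X(t)=\hat f(\hat X(t))\,dt+\hat\sigma(\hat X(t))\,d\hat B(t). \tag{2}
$$

All coefficients belong to $C^\infty(I)$, and $\sigma,\hat\sigma>0$. Both processes start from the same law $\mu_0$, and $\mu(t),\hat\mu(t)$ denote their marginals. The loss with step $\Delta>0$ is

$$
\mathcal L_N=\Delta\sum_{k=1}^{N}W_2^2\big(\mu(k\Delta),\hat\mu(k\Delta)\big)\in[0,\infty].
$$

Put $a=\sigma^2/2$ and fix $o\in I$. The scale function $s$, speed measure $\pi$ and generator $L$ of Eq. (1) are given by

$$
s'(x)=C e^{-\int_o^x f/a},\quad s(o)=0,\qquad \pi(dx)=\frac{dx}{a s'},\qquad L=a\partial_x^2+f\partial_x=\partial_\pi\partial_s .
$$

The SDE is *ergodic* if $s(I)=\mathbb R$ and $\pi$ is finite. We then choose $C$ so that $\pi(I)=1$. The semigroup $P_t$ is symmetric in $L^2(\pi)$, and $\mu(t)\to\pi$ in total variation (Itô and McKean, 1965).

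Let $u(x)=\pi((x,r))$ for $x\ge o$ and $u(x)=\pi((l,x))$ for $x<o$. Write $\tau_b$ for the hitting time of $b$.

**Definition 1.** An ergodic SDE is *confining* if $|s|u\to0$ at both endpoints. Equivalently, $-L$ has discrete spectrum $0=\lambda_0<\lambda_1<\cdots$ in $L^2(\pi)$ (Kac and Krein, 1958). For $x\in I$ and an endpoint $e$, set

$$
\theta(x)=\mathbb E_x\tau_o=\Big|\int_o^x u\,ds\Big|,\qquad
V_e=\lim_{x\to e}\operatorname{Var}_x\tau_o=2\Big|\int_o^e |s|\,u^2\,ds\Big|.
$$

The endpoint $e$ is an *entrance* endpoint if $\theta(e)<\infty$. We call it a *clock* endpoint if

$$
\theta(e)=\infty\quad\text{and}\quad V_e<\infty .
$$

**Definition 2.** The law $\mu_0$ is *aliased at step $\Delta$* if there is a pair $(\hat f,\hat\sigma)\neq(f,\sigma)$, with $\hat\sigma/\sigma$ bounded above and away from zero, such that $\mathcal L_N=0$ for every $N$.

We use the following quantitative form of non-stationarity:

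$$
\limsup_{t\to\infty}\ t^{-1}\log\|\mu(t)-\pi\|_{\rm TV}>-\infty. \tag{R}
$$

The distance in (R) is nonincreasing in $t$, so (R) is a property of the grid marginals.

The paper establishes three things.

1. A clock endpoint produces a single initial law that is aliased at every step, by a continuum of SDEs (Section 3).
2. Under (R), aliasing requires a clock endpoint at which the initial law has a heavy tail (Section 4).
3. For symmetric SDEs and SDEs with an entrance endpoint, (R) holds whenever $\mu_0\ne\pi$ (Section 4).

Section 5 gives examples and Section 6 concludes. The theorems are proved in the Appendix.

## 3. Exact aliasing at a clock endpoint

**Theorem 1.** Let Eq. (1) be confining with a clock endpoint, and let $p>0$. There is an initial law $\mu_0$ with a smooth positive density that satisfies (R) and $\int e^{p\theta}d\mu_0<\infty$, and that has the following property.

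For every $\Delta>0$ there is a continuum of distinct confining SDEs of the form (2) such that

$$
\hat\mu(k\Delta)=\mu(k\Delta)\qquad\text{for all }k\ge0 .
$$

Each of them satisfies $\tfrac12\le\hat\sigma/\sigma\le2$, and $\hat\sigma\ne\sigma$ on a dense open subset of $I$.

The proof is in Appendix B. The initial law does not depend on $\Delta$, so neither a finer grid nor a longer experiment restores uniqueness. The marginals differ between grid points. Hence the continuous-time decoupled distance and the path-space $W_2$ distance are positive, although $\mathcal L_N=0$.

In the construction, the true flow is $\mu(t)=\pi+e^{-\lambda t}(\mu_0-\pi)$. A false flow has the form $\pi+e^{-\lambda t}\rho(t)$ with $\rho$ periodic of period $\Delta$. The infinitely many matching conditions therefore reduce to one condition at time zero.

## 4. Identification from grid marginals

The converse does not require equal spacing.

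**Theorem 2.** Let Eqs. (1) and (2) be confining, and assume (R). At each clock endpoint of either equation, assume that $e^{p\theta}$ is $\mu_0$-integrable near that endpoint for every $p$, where $\theta$ belongs to that equation. Suppose $\mu(t_k)=\hat\mu(t_k)$ along an increasing sequence $t_k\to\infty$ with bounded gaps. Then $\hat f=f$ and $\hat\sigma=\sigma$ on $I$.

The proof is in Appendix C. For initial densities in $L^2(\pi)$, the conclusion follows from the eigenfunction expansion, as in Hansen et al. (1998). Theorem 2 requires no density, and it requires no tail condition at an endpoint that is not a clock.

Call Eq. (1) *symmetric* if it is invariant under $x\mapsto 2o-x$.

**Theorem 3.** Let Eq. (1) be confining. If it is symmetric or has an entrance endpoint, then every $\mu_0\neq\pi$ satisfies (R).

The proof is in Appendix D. Together, these results give the integral test.

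**Corollary 4.** For a confining SDE, the following are equivalent.

1. It has a clock endpoint.
2. Some initial law satisfying (R) is aliased at some step.
3. Some initial law satisfying (R) is aliased at every step.

If the SDE is symmetric or has an entrance endpoint, (R) may be replaced by $\mu_0\ne\pi$.

*Proof.* Theorem 1 gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate.

Assume 2. The competitor loses no mass, and $\hat\mu(k\Delta)\to\pi$ in total variation. Thus $\pi\hat P_\Delta=\pi$, and $\Delta^{-1}\int_0^\Delta\pi\hat P_t\,dt$ is an invariant probability for it. The competitor is therefore ergodic, and its invariant law is the limit $\pi$.

It follows that $\hat s'/s'=a/\hat a$ is bounded above and away from zero. So the competitor is confining, $\hat\theta$ is comparable to $\theta$, and the two equations have the same clock endpoints. If there were none, Theorem 2 would force the equations to coincide. The last assertion follows from Theorem 3. ∎

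## 5. Examples

In the examples below, l'Hôpital's rule gives, as $x\to+\infty$,

$$
su\sim\frac{\sigma^2}{2f^2},\qquad u\,s'\sim\frac1{|f|},\qquad 2su^2s'\sim\frac{\sigma^2}{|f|^3}.
$$

The clock condition therefore reads $\int^\infty dx/|f|=\infty$ and $\int^\infty\sigma^2|f|^{-3}dx<\infty$.

**Example 1 (power-law drift).** Let $\sigma=1$ and $f(x)=-x(1+x^2)^{(\alpha-1)/2}$ with $\alpha>0$. This SDE is confining and symmetric, so Corollary 4 gives the following classification.

| Range | Passage time from far away | Is some $\mu_0\ne\pi$ aliased? |
|---|---|---|
| $0<\alpha\le1/3$ | unbounded variance | no |
| $1/3<\alpha\le1$ | unbounded mean, bounded variance | yes, at every step |
| $\alpha>1$ | bounded mean | no |

**Example 2 (Cox–Ingersoll–Ross model).** Xia et al. (2024a) test their method on

$$
dX=(5-X)\,dt+\sigma_0\sqrt X\,dB .
$$

For $0<\sigma_0^2\le10$, this SDE is confining on $(0,\infty)$. The endpoint $0$ is an entrance, and $\infty$ is a clock with $\theta(x)\sim\log x$.

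By Theorems 2 and 3 and the comparison in the proof of Corollary 4, no $\mu_0\ne\pi$ with all moments finite is aliased. This covers a deterministic start. By Theorem 1, for each $n$ there is a $\mu_0\ne\pi$ with a finite $n$th moment that is aliased at every step. Thus finiteness of all moments suffices, and finiteness of any fixed number of them does not.

**Example 3 (Ornstein–Uhlenbeck process).** The same moment statements hold for $dX=-X\,dt+\sqrt2\,dB$. If the initial law may depend on $\Delta$, a false equation can be written explicitly with parabolic cylinder functions. It has the form

$$
d\hat X=\big(\varrho'(\hat X)-\hat X\varrho(\hat X)\big)dt+\sqrt{2\varrho(\hat X)}\,d\hat B .
$$

Its coefficients are globally Lipschitz, and $\varrho$ is asymptotic to a nonconstant periodic function of $\log x$ as $x\to+\infty$. Details are at the end of Appendix B.

## 6. Summary and Conclusions

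For confining scalar SDEs and comparable competitors, clock endpoints are exactly what prevents the grid loss from identifying the equation under (R). The Ornstein–Uhlenbeck and Cox–Ingersoll–Ross models both have such an endpoint.

The results concern exact marginals, and Theorem 2 uses an unbounded observation horizon. They do not give finite-sample rates. We have not decided whether (R) follows from $\mu_0\ne\pi$ for an asymmetric SDE with no entrance endpoint. Nor have we decided whether Corollary 4 holds without the comparability of $\hat\sigma$ and $\sigma$.

## Appendix A. Passage times and integrable eigenfunctions

In this appendix the SDE is confining. We state the facts at $r$; their mirror images hold at $l$. They use only the form $L=\partial_\pi\partial_s$, so they remain true when $s$ is merely $C^1$ with $s'>0$.

For $b\ge o$, let $A_b$ be $-L$ on $L^2((b,r),\pi)$ with a Dirichlet condition at $b$. Let $\Lambda(b)$ be the bottom of its spectrum. Hardy's inequality (Muckenhoupt, 1972) gives $\Lambda(b)\ge(4\sup_{x>b}su)^{-1}$, so $\Lambda(b)\uparrow\infty$ as $b\to r$.

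For $\operatorname{Re}z<\Lambda(b)$ we use two solutions of $Lv=-zv$ on $[b,r)$. The first is

$$
\psi_z(y)=\mathbb E_y e^{z\tau_b}=\big(A_b(A_b-z)^{-1}1\big)(y).
$$

It lies in $L^2(\pi)$ and satisfies $\partial_s\psi_z(y)=z\int_y^r\psi_z\,d\pi$. The second, $\vartheta_z$, is defined by $\vartheta_z(b)=0$ and $\partial_s\vartheta_z(b)=1$. Let $\beta_1(y)<\beta_2(y)<\cdots$ be the Dirichlet eigenvalues of $-L$ on $(b,y)$. They are at least $\Lambda(b)$.

**Lemma 5.**

(a) For $0\le z\le\Lambda(b)/2$, we have $e^{z(\theta(y)-\theta(b))}\le\psi_z(y)\le e^{2z(\theta(y)-\theta(b))}$. In particular, $\psi_z=s^{o(1)}$ at $r$, and $e^{p\theta}\in L^1(\pi)$ for every $p$.

(b) For $0<z\le\Lambda(b)/2$, the function $\vartheta_z$ is positive on $(b,r)$, increasing and $\pi$-integrable. Moreover, $\psi_z/\vartheta_z\to0$ at $r$, and $\int^r\vartheta_z^{-2}ds<\infty$.

(c) We have $\vartheta_z(y)=\vartheta_0(y)\prod_k(1-z/\beta_k(y))$. As $y\to r$, the sum $\sum_k\beta_k(y)^{-2}$ increases to a limit that is at most $V_r$, and is infinite if $V_r=\infty$.

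(d) Under $\mathbb P_y$, the time $\tau_b$ is distributed as a sum of independent exponential variables with rates $\beta_k(y)$, plus an independent nonnegative variable.

Parts (c) and (d) are classical; see Kent (1980) and Yamazato (1990).

*Proof.* (a) The lower bound is Jensen's inequality. By the strong Markov property and the spectral theorem,

$$
\frac{\partial_s\psi_z(y)}{\psi_z(y)}=z\int_y^r\mathbb E_xe^{z\tau_y}\,\pi(dx)\le z\,u(y)\frac{\Lambda(y)}{\Lambda(y)-z}\le2z\,u(y).
$$

Integration gives the upper bound. Also $\theta=\int(su)\,ds/s=o(\log s)$, which gives $\psi_z=s^{o(1)}$. The last assertion follows from the lower bound with $b$ close to $r$.

(b) Positivity follows from $z<\beta_1(y)$. Thus $\vartheta_z$ is a positive concave function of $s$ on a half-line. It is therefore increasing, and $z\int\vartheta_z\,d\pi\le1$. The other claims follow from (a) and the identities $\partial_s(\vartheta_z/\psi_z)=\psi_z^{-2}$ and $\partial_s(\psi_z/\vartheta_z)=-\vartheta_z^{-2}$.

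(c) The product is the Hadamard factorization of an entire function of order $1/2$. The sum is the squared Hilbert–Schmidt norm of the Green kernel on $(b,y)$. This kernel increases to $s(x\wedge x')-s(b)$, whose squared norm is $2\int_b^r(s-s(b))u^2ds$.

(d) Let $p_t^b$ be the transition density, relative to $\pi$, of the process killed at $b$. Then $\vartheta_z(y)\psi_z(y)=\int_0^\infty e^{zt}p_t^b(y,y)\,dt$. Divide by the product in (c). ∎

**Lemma 6.** Suppose $\Phi\in L^1(\pi)$ solves $L\Phi=-z\Phi$ with $\operatorname{Re}z>0$, and $\partial_s\Phi\to0$ at both endpoints. Then $\int\Phi\,d\pi=0$ and $P_t\Phi=e^{-zt}\Phi$.

*Proof.* Integrating the equation gives the first claim.

Let $R=\int_0^\infty e^{-t}P_t\,dt$. For $g\in C_c(I)$, the derivative $\partial_sRg$ has limits at both endpoints. These limits vanish, because $Rg$ is bounded and $s(I)=\mathbb R$. Hence $\partial_sRg(x)=\int_l^x(Rg-g)\,d\pi$. By density, this identity holds for all $g\in L^1(\pi)$.

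Put $w=\Phi-(1+z)R\Phi$ and $W(x)=\int_l^xw\,d\pi$. Then $\partial_s\partial_\pi W=W$, and $W$ vanishes at both endpoints. The maximum principle gives $W=0$. Thus $R\Phi=\Phi/(1+z)$, so $\Phi$ is an eigenvector of the $L^1$ generator with eigenvalue $-z$. ∎

## Appendix B. Proof of Theorem 1

Assume that $r$ is the clock endpoint. Call a solution of $L\Phi=-z\Phi$ *left-principal* if, near $l$, it is a nonzero multiple of the left-hand version of $\psi_z$.

For $\operatorname{Re}z>0$, every integrable left-principal solution satisfies the hypotheses of Lemma 6. At $l$, this follows from the formula for $\partial_s\psi_z$. At $r$, the derivative $\partial_s\Phi$ has a limit. A nonzero limit would give $|\Phi|\sim cs$, which is impossible because $\int_o^rs\,d\pi=\theta(r)=\infty$.

**Step 1: the initial law.** Choose an odd $n$ and $\lambda\in(\lambda_n,\lambda_{n+1})$ with $\lambda>p$. Let $\Phi_0$ be a left-principal solution for $z=\lambda$ that is positive near $l$.

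By Sturm's oscillation theorem, the number of zeros of $\Phi_0$ equals the number of eigenvalues below $\lambda$ (Teschl, 2014, Chapter 9). This number is $n+1$, which is even, so $\Phi_0$ is also positive near $r$. Since $\lambda$ is not an eigenvalue, Lemma 5(b) shows that for every $b$ close to $r$,

$$
\Phi_0=A\vartheta_\lambda+B\psi_\lambda\quad\text{on }[b,r),\qquad A,B>0. \tag{3}
$$

Hence $\Phi_0$ is integrable and bounded below. For small $c>0$, the measure $\mu_0=(1+c\Phi_0)\pi$ is a probability with a smooth positive density. Lemma 6 and the symmetry of $P_t$ give

$$
\mu(t)=(1+ce^{-\lambda t}\Phi_0)\pi . \tag{4}
$$

In particular, (R) holds.

For starting points in $(b,r)$, the process $e^{\lambda t}\Phi_0(X(t))1_{\{t<\tau_b\}}$ is a nonnegative supermartingale. Symmetry of the killed semigroup gives

$$
\int_b^r\mathbb P_y(\tau_b>t)\,\Phi_0(y)\,\pi(dy)\le Ce^{-\lambda t}.
$$

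Since $p<\lambda$, Jensen's inequality yields $\int_b^re^{p\theta}\Phi_0\,d\pi<\infty$. The same argument applies at $l$. With Lemma 5(a), this gives $\int e^{p\theta}d\mu_0<\infty$.

Put $G_0=\lambda^{-1}\partial_s\Phi_0$. Then $G_0(x)=\int_x^r\Phi_0\,d\pi=-\int_l^x\Phi_0\,d\pi$, so $G_0$ does not vanish near either endpoint. Its zeros are simple, since $\Phi_0$ and $\Phi_0'$ cannot vanish together. Denote them by $x_1<\dots<x_m$.

**Step 2: choice of frequencies.** Fix $\Delta$, and let $\omega=2\pi/\Delta$ and $z_j=\lambda+\mathrm{i}j\omega$. Let $\Phi_j$ be left-principal for $z_j$, and put $G_j=z_j^{-1}\partial_s\Phi_j$.

The high-energy asymptotics of Weyl solutions state that $\Phi_j'/\Phi_j\sim\sqrt{-z_j/a}$ as $j\to\infty$, locally uniformly in $x$, where the root has positive real part (Atkinson, 1981; Teschl, 2014, Chapter 9). Thus, for fixed $x<x'$, we have $|G_j(x')/G_j(x)|\ge e^{c'\sqrt j}$ for some $c'>0$ and all large $j$. It follows that the vectors

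$$
\big(G_j(x_i),\ z_jG_j(x_i)\big)_{i=1}^m,\qquad j\ge1, \tag{5}
$$

span $\mathbb C^{2m}$. Indeed, in a linear relation valid for all $j$, the nontrivial term with the largest $x_i$ would dominate the others.

Choose $2m$ indices for which the vectors (5) form a basis. Add one further index $j_*\ge1$, and call the resulting set $J$.

**Step 3: varying the scale.** Choose $b_-<o<b_+$ so that $\Phi_0>0$ outside $(b_-,b_+)$ and $\Lambda(b_\pm)\ge4\max_{j\in J}|z_j|$. For $0<\eta\le\frac12$, let

$$
\mathcal K=\{\kappa\in C(I):|\kappa-1|\le\eta\},
$$

with the topology of locally uniform convergence. A superscript $\kappa$ refers to the diffusion with speed measure $\pi$ and scale $ds^\kappa=\kappa\,ds$. This diffusion is confining, has a clock at $r$, and satisfies $V_r^\kappa\le4V_r$ and $\Lambda^\kappa(b_\pm)\ge2\lambda$.

For $j\in J\cup\{0\}$, let $\Phi^\kappa_j$ be its left-principal solution for $z_j$ with $\Phi_j^\kappa(b_-)=1$. Put $G_j^\kappa=z_j^{-1}\partial_{s^\kappa}\Phi_j^\kappa$.

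On each outer interval, the series $\psi^\kappa_{z_j}=\sum_n z_j^n(A_b^\kappa)^{-n}1$ is dominated termwise by the series for $\psi_{2|z_j|}$. By dominated convergence, its Cauchy data at $b$ depend continuously on $\kappa$. Hence $\kappa\mapsto G_j^\kappa$ is continuous into $C^2_{\rm loc}(I)$, with bounded image. For $\eta$ small, the following therefore hold uniformly on $\mathcal K$.

- The decomposition (3) of $\Phi_0^\kappa$ at $b_+$ has coefficients bounded below by a positive constant.
- The function $G_0^\kappa$ has exactly $m$ zeros $x_i^\kappa$. They are uniformly simple and depend continuously on $\kappa$.
- There are bounded coefficients $c_j(\kappa)$, continuous in $\kappa$ and with $c_{j_*}=1$, such that

$$
\sum_{j\in J}c_jG_j^\kappa(x_i^\kappa)=\sum_{j\in J}c_jz_jG_j^\kappa(x_i^\kappa)=0,\qquad 1\le i\le m. \tag{6}
$$

We now use the finiteness of $V_r$. By Lemma 5(c), on $(b_+,r)$,

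$$
\frac{|\vartheta^\kappa_{z_j}|}{\vartheta^\kappa_\lambda}
=\prod_k\Big(1+\frac{j^2\omega^2}{(\beta^\kappa_k-\lambda)^2}\Big)^{1/2}\le e^{8j^2\omega^2V_r}.
$$

On both outer intervals we also have $|\psi^\kappa_{z_j}|\le\psi^\kappa_\lambda$. Consequently,

$$
|\Phi_j^\kappa|\le C\Phi_0^\kappa\quad\text{outside }(b_-,b_+). \tag{7}
$$

So $\Phi_j^\kappa$ is integrable, and $G_j^\kappa(x)=\int_x^r\Phi_j^\kappa\,d\pi=-\int_l^x\Phi_j^\kappa\,d\pi$. Integrating (7) gives $|G_j^\kappa|\le C|G_0^\kappa|$ on the outer intervals.

**Step 4: a fixed point.** Define

$$
\mathcal A^\kappa=\frac{\operatorname{Re}\sum_Jc_jG_j^\kappa}{G_0^\kappa},\qquad
\mathcal B^\kappa=\frac{\operatorname{Re}\sum_Jc_jz_jG_j^\kappa}{\lambda G_0^\kappa},\qquad
\mathcal T_\varepsilon(\kappa)=\frac{1+\varepsilon\mathcal A^\kappa}{1+\varepsilon\mathcal B^\kappa}.
$$

This map comes from the formula that recovers a scalar diffusion from its invariant law and one eigenpair (Hansen et al., 1998).

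By (6), the singularities of $\mathcal A^\kappa$ and $\mathcal B^\kappa$ are removable. By Step 3, these functions are uniformly bounded on $I$, bounded in $C^1_{\rm loc}$, and continuous in $\kappa$. For every small $\varepsilon>0$, the map $\mathcal T_\varepsilon$ therefore sends the closed convex set $\mathcal K$ continuously into a compact subset of itself. The Schauder–Tychonoff theorem gives a fixed point $\kappa=\kappa_\varepsilon$.

If $\kappa\in C^k$, then $G_j^\kappa\in C^{k+2}$, and so $\mathcal T_\varepsilon(\kappa)\in C^{k+1}$. Thus $\kappa$ is smooth. The corresponding SDE has coefficients

$$
\hat\sigma=\sigma/\sqrt\kappa,\qquad \hat f=f/\kappa+a\,(1/\kappa)' .
$$

**Step 5: matching the marginals.** Let $H=\Phi_0^\kappa+\varepsilon\operatorname{Re}\sum_Jc_j\Phi_j^\kappa$. The fixed-point equation gives

$$
\partial_sH=\kappa\lambda G_0^\kappa(1+\varepsilon\mathcal B^\kappa)=\lambda G_0^\kappa(1+\varepsilon\mathcal A^\kappa)=\lambda\int_x^rH\,d\pi .
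$$

Hence $LH=-\lambda H$ for the original generator $L$. By (7) and Lemma 5(a), $|H|\le|s|^{o(1)}$ near $l$. Lemma 5(b) then excludes a $\vartheta_\lambda$ component there. Since $H\not\equiv0$, it is a nonzero multiple of $\Phi_0$.

Lemma 6, applied to the new SDE, gives

$$
P_t^\kappa H=e^{-\lambda t}\Big(\Phi_0^\kappa+\varepsilon\operatorname{Re}\sum_{j\in J}c_je^{-\mathrm{i}j\omega t}\Phi_j^\kappa\Big).
$$

At $t=k\Delta$ the right side equals $e^{-\lambda t}H$. Comparing with (4), we obtain $\hat\mu(k\Delta)=\mu(k\Delta)$.

The functions $\Phi_0^\kappa$, $\Phi_j^\kappa$ and $\overline{\Phi_j^\kappa}$, for $j\in J$, have distinct eigenvalues. They are therefore linearly independent on every interval. Since $c_{j_*}=1$, this has three consequences.

- The function $\kappa$ cannot equal $1$ on an interval, because $L^\kappa H=-\lambda H$ would hold there.
- The marginals differ whenever $e^{\mathrm{i}j_*\omega t}\ne1$.
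- If $\kappa_\varepsilon=\kappa_{\varepsilon'}$, the two functions $H$ are proportional, which forces $\varepsilon=\varepsilon'$.

This proves Theorem 1. ∎

**Details for Example 3.** Take $\kappa=1$ in the definition of $H$, and let $\varrho=\mathcal T_\varepsilon(1)$. The calculation in Step 5 shows that $H$ is an eigenfunction, with eigenvalue $-\lambda$, for the scale $ds/\varrho$. For small $\varepsilon$, (7) shows that $H$ is bounded below. The law $(1+cH)\pi$, with $c$ small, is therefore aliased by the equation with $\hat a=a\varrho$.

For the Ornstein–Uhlenbeck process, $G_j$ is a multiple of $e^{-x^2/4}D_{z_j-1}(-x)$, where $D_\nu$ is the parabolic cylinder function. Its classical expansions give

$$
G_j/G_0=|x|^{\mp\mathrm{i}j\omega}\big(C_{j,\pm}+O(x^{-2})\big)\qquad(x\to\pm\infty),
$$

with $C_{j,\pm}\ne0$, and they may be differentiated termwise. Thus $\varrho^{(n)}=O(|x|^{-n})$, and the claims in Example 3 follow.

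## Appendix C. Proof of Theorem 2

The marginals agree along $t_k\to\infty$, so both equations have the same invariant law $\pi$. Since $a$ and $\pi$ determine $f$, it suffices to prove $a=\hat a$.

By (R) and monotonicity, there is $\bar\lambda>0$ with $\int_0^\infty e^{\bar\lambda t}\|\mu(t)-\pi\|_{\rm TV}\,dt=\infty$. Let $K=[b_-,b_+]$ be any compact interval around $o$ so large that $\Lambda(b_\pm)\ge2(\bar\lambda+1)$ for both equations. We show that $a=\hat a$ on $K$.

**Step 1: arrivals and their decay rate.** Let $\mathcal E(\varphi,\varphi)=\int a\varphi'^2d\pi$. Let $\mathcal V$ be the space of mean-zero functions of finite energy, with norm $\mathcal E^{1/2}$, and let $(\mathcal H,\|\cdot\|)$ be its dual. Point masses belong to $\mathcal H$, with locally bounded norms. Since the spectrum is discrete, $\mathcal V$ embeds compactly in $\mathcal H$.

Let $\tau$ be the first entrance time into $K$. Let $\nu_-(t)$ and $\nu_+(t)$ be the subprobability densities of $\tau$ contributed by starting points to the left and to the right of $K$. Define $v(t)\in\mathcal H$ by

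$$
\langle v(t),\varphi\rangle=\mathbb E[\varphi(X(t));\ \tau\le t].
$$

The strong Markov property gives

$$
v(t)=P_t(\mu_0|_K)+\int_0^tP_{t-t'}S(t')\,dt',\qquad S=\nu_-\delta_{b_-}+\nu_+\delta_{b_+}.
$$

The representation in Step 2 shows that $\nu_\pm$ are $C^1$ for $t>0$. Therefore $v$ is $C^1$ in $\mathcal H$ for $t>0$, and $v'=Lv+S$.

Define the same objects for Eq. (2), using its own norm, and put

$$
M=\nu_-+\nu_++\|v\|+\hat\nu_-+\hat\nu_++\|\hat v\|,\qquad
\lambda=\sup\Big\{z:\int_1^\infty e^{zt}M\,dt<\infty\Big\}.
$$

The arrival densities are integrable and $v,\hat v$ are bounded, so $\lambda\ge0$. Since $P_1$ maps $\mathcal H$ boundedly into $L^2(\pi)$,

$$
\|\mu(t+1)-\pi\|_{\rm TV}\le2\,\mathbb P(\tau>t)+C\|v(t)\|.
$$

Hence $\lambda\le\bar\lambda$.

For $0<\varepsilon<1$, define

$$
\chi(t)=e^{\varepsilon T-\varepsilon|t-T|},\qquad \gamma(t)=e^{\lambda t}\chi(t),\qquad [g]=\int_1^\infty\gamma\,|g|\,dt,\qquad D=\partial_t+\lambda .
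$$

For vector-valued $g$, the symbol $|g|$ denotes its norm. By the definition of $\lambda$, we can choose $T=T(\varepsilon)>0$ so that $\mathcal N:=[M]$ is finite and at least $1/\varepsilon$. We will use

$$
\chi(t)\le e^{\varepsilon t},\qquad e^{-\varepsilon h}\le\chi(t+h)/\chi(t)\le e^{\varepsilon h}\qquad(t,h\ge0). \tag{8}
$$

All $o$ and $O$ symbols below refer to $\varepsilon\to0$.

**Step 2: $[D\nu_\pm]=o(\mathcal N)$.** We treat $\nu_+$. Fix $y>b_+$.

Starting points in $(b_+,y]$ contribute a density which, together with its derivative, is bounded by $C_ye^{-\Lambda(b_+)t}$ for $t\ge1$. This follows from the spectral theorem for $A_{b_+}$, since evaluation on $[b_+,y]$ is bounded in the energy norm. These starting points contribute $O(1)$ to $[D\nu_+]$.

By Lemma 5(d) and the strong Markov property, starting points beyond $y$ contribute $\nu^*=g*\zeta$. Here $\zeta$ is a positive measure on $[0,\infty)$, and $g$ is the density of a sum of independent exponentials with rates $\beta_k(y)$.

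The function $g_\lambda=e^{\lambda t}g$ is proportional to the analogous density with rates $\beta_k(y)-\lambda$. That density is log-concave and has variance at least $\sum_k\beta_k(y)^{-2}$. A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Therefore

$$
\frac{\int|g_\lambda'|}{\int g_\lambda}\le \xi(y):=2\Big(\sum_k\beta_k(y)^{-2}\Big)^{-1/2}.
$$

Using (8) and the positivity of $\zeta$, we get

$$
[D\nu^*]\le\int e^{\varepsilon t}|g_\lambda'|\,dt\int\gamma\,d\zeta,\qquad
\int_0^\infty\gamma\,\nu^*dt\ge\int e^{-\varepsilon t}g_\lambda\,dt\int\gamma\,d\zeta .
$$

Since $g_\lambda$ is unimodal with exponential tails, dominated convergence gives

$$
[D\nu^*]\le(\xi(y)+o(1))\int_0^\infty\gamma\,\nu^*dt .
$$

There are two cases.

- If $V_r=\infty$, then $\xi(y)\to0$ as $y\to r$ by Lemma 5(c). The last integral is at most $\mathcal N+O(1)$. Letting $\varepsilon\to0$ and then $y\to r$ proves the claim.
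- If $V_r<\infty$, then $r$ is an entrance or a clock. By Lemma 5(a), the last integral is at most $\int_{b_+}^re^{2(\lambda+1)\theta}d\mu_0$. This is finite, by boundedness of $\theta$ or by hypothesis. Thus $[D\nu_+]=O(1)=o(\mathcal N)$.

**Step 3: $[Dv]=o(\mathcal N)$.** The function $w=Dv$ is a mild solution of $w'=Lw+DS$ on $[1,\infty)$, and $[DS]=o(\mathcal N)$. We expand in eigenfunctions, denoting coefficients by a subscript $n$.

On the subspace where $\lambda_n>\lambda$, Duhamel's formula and (8) bound the weighted norm of $w$ by $C(1+[DS])$ for small $\varepsilon$. Only finitely many modes remain.

If $\lambda_n<\lambda$, then $[w_n]<\infty$, because $w_n=(\lambda-\lambda_n)v_n+S_n$. On the other hand, $[e^{-\lambda_nt}]=\infty$ for small $\varepsilon$. Hence

$$
w_n(t)=-\int_t^\infty e^{\lambda_n(t'-t)}DS_n(t')\,dt',
$$

and $[w_n]\le C[DS]$.

If $\lambda_n=\lambda$, then $D^2v_n=DS_n$. Taylor's formula for $e^{\lambda t}v_n$ on intervals of length $h$ gives

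$$
[w_n]\le e^{\varepsilon h}\big(2[v_n]/h+h\,[DS_n]\big).
$$

Divide by $\mathcal N$, let $\varepsilon\to0$, and then let $h\to\infty$. This proves the claim. The same argument gives $[D\hat v]=o(\mathcal N)$.

**Step 4: use of the observations.** Suppose a real $C^1$ function $g$ has a zero in $[t,t+h]$ for every $t\ge1$. Integrating $(e^{\lambda t}g)'$ from such a zero gives

$$
[g]\le C_h[Dg]. \tag{9}
$$

Let $\varphi$ be smooth, with $\varphi'$ compactly supported in the interior of $K$. Then $L\varphi$ and $\hat L\varphi$ are supported in $K$ and have $\pi$-mean zero. The functions $\langle v-\hat v,L\varphi\rangle$ and $\langle v-\hat v,\hat L\varphi\rangle$ therefore vanish at every $t_k$.

The function $\mathbb E\varphi(X(t))-\mathbb E\varphi(\hat X(t))$ also vanishes at every $t_k$. Its derivative is $\langle v,L\varphi\rangle-\langle\hat v,\hat L\varphi\rangle$. By Rolle's theorem, this derivative has a zero between any two consecutive observation times.

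Since the gaps are bounded, (9) applies to this derivative and to the two preceding pairings. Using Step 3 and taking differences, we obtain

$$
\big[\langle v,(L-\hat L)\varphi\rangle\big]+\big[\langle\hat v,(L-\hat L)\varphi\rangle\big]=o(\mathcal N). \tag{10}
$$

**Step 5: a limiting profile.** Choose test functions $\varphi_i$ as above whose derivatives are uniformly dense in $C_c(\operatorname{int}K)$. Since $[M]=\mathcal N$, Step 3 and (10) provide times $t_n^*$ at which

$$
\|Dv\|+\|D\hat v\|+\sum_{i\le n}\Big(|\langle v,(L-\hat L)\varphi_i\rangle|+|\langle\hat v,(L-\hat L)\varphi_i\rangle|\Big)<\frac{M}{n}.
$$

After passing to a subsequence, and exchanging the two equations if necessary, we may assume that $m_n=(\nu_-+\nu_++\|v\|)(t_n^*)$ is at least $M(t_n^*)/2$.

The identity $(L+\lambda)v=Dv-S$ shows that $v(t_n^*)/m_n$ is bounded in $\mathcal V$. Along a further subsequence, it converges to some $Y$, weakly in $\mathcal V$ and strongly in $\mathcal H$. We may also assume $\nu_\pm(t_n^*)/m_n\to c_\pm\ge0$. Writing $c=c_-+c_+$, we have

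$$
c+\|Y\|=1. \tag{11}
$$

For any $g\in L^2(\pi)$ of finite energy, testing the limiting equation against $g-\int g\,d\pi$ gives

$$
\mathcal E(Y,g)-\lambda\int Yg\,d\pi=c_-g(b_-)+c_+g(b_+)-c\int g\,d\pi . \tag{12}
$$

The choice of $t_n^*$ also gives $\int(a-\hat a)Y'\varphi_i'\,d\pi=0$ for all $i$. Thus $(a-\hat a)Y'=0$ in the interior of $K$.

In that interior, (12) reads $LY+\lambda Y=c$. So $Y'$ solves a homogeneous second-order linear ODE, and its zeros are isolated unless $Y$ is constant on $K$.

Suppose $Y$ equals a constant $Y_K$ on $K$. Then $\lambda Y_K=c$. Taking $g=Z:=Y-Y_K$ in (12) gives $\mathcal E(Z,Z)=\lambda\int Z^2d\pi$. But $Z$ vanishes on $K$ and $\Lambda(b_\pm)>\lambda$, so $Z=0$. Since $Y$ has mean zero, it follows that $Y=0$ and $c=0$. This contradicts (11).

Hence $a=\hat a$ on a dense subset of $K$, and so on all of $K$. Letting $K$ increase to $I$ completes the proof. ∎

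## Appendix D. Proof of Theorem 3

Suppose $\|\mu(t)-\pi\|_{\rm TV}$ decays faster than every exponential. We show that $\mu_0=\pi$.

**Step 1: all eigenfunction moments agree.** Consider an endpoint where $\theta$ is unbounded, say $r$. For large $t$, take $b<y$ near $r$ with $\theta(b)=t$ and $\theta(y)=3t$. Then $\mathbb E_y\tau_b=2t$. Lemma 5(a) gives $\mathbb E_ye^{\tau_b}\le e^{4t}$, and hence $\mathbb E_y\tau_b^2\le Ct^2$. By the Paley–Zygmund inequality, $\mathbb P_y(\tau_b>t)\ge c>0$. Consequently,

$$
c\,\mu_0([y,r))\le\pi([b,r))+\|\mu(t)-\pi\|_{\rm TV}.
$$

Both terms on the right decay faster than every exponential in $t$. Thus $\int e^{p\theta}d\mu_0<\infty$ for all $p$.

For each $p>0$, choose a smooth function $U\ge1$ that equals $\psi_p$ near each endpoint. Then $LU\le CU$, so $\int e^{p\theta}d\mu(t)\le Ce^{Ct}$. The $n$th eigenfunction $\phi_n$ is a multiple of $\psi_{\lambda_n}$ near each endpoint, so $|\phi_n|\le Ce^{2\lambda_n\theta}$. For $n\ge1$, the Cauchy–Schwarz inequality gives

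$$
e^{-\lambda_nt}\Big|\int\phi_n\,d\mu_0\Big|=\Big|\int\phi_n\,d(\mu(t)-\pi)\Big|\le Ce^{Ct}\|\mu(t)-\pi\|_{\rm TV}^{1/2}.
$$

Letting $t\to\infty$, we conclude that

$$
\int\phi_n\,d\mu_0=\int\phi_n\,d\pi\qquad\text{for all }n\ge0. \tag{13}
$$

**Step 2: reduction to a half-line.** In the symmetric case, pass to $o+|X-o|$. This diffusion reflects at $o$, and its eigenfunctions are the even $\phi_n$. If its initial law is invariant, then $\mu_0\le2\pi$, and (13) gives $\mu_0=\pi$ by completeness in $L^2(\pi)$.

We may therefore assume that $l$ is either a regular reflecting endpoint or an entrance endpoint. We keep the notation $\lambda_n,\phi_n$ for this diffusion. Let $\phi(z,y)$ solve

$$
\phi(z,y)=1-z\int_l^y(s(y)-s(x))\,\phi(z,x)\,\pi(dx).
$$

The Green kernel $s(y)-s(x\vee x')$ on $(l,y)$ has finite trace, and its Fredholm series is the Volterra series for $\phi$. Hence

$$
\phi(z,y)=\prod_{k\ge1}\big(1-z/\alpha_k(y)\big),\qquad\sum_k\alpha_k(y)^{-1}<\infty,
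$$

where the $\alpha_k(y)$ are the eigenvalues on $(l,y)$ with killing at $y$. The min–max principle gives $\alpha_k(y)\ge\lambda_{k-1}$. Also, $\phi(\lambda_n,\cdot)$ is a multiple of $\phi_n$.

**Step 3: a positive expansion.** The next argument adapts the positivity of Newton coefficients in Micchelli and Willoughby (1979), which Diaconis and Miclo (2009) used for birth and death chains.

Put $e_0=1$ and $e_n(z)=-z\prod_{j=1}^{n-1}(1-z/\lambda_j)$ for $n\ge1$. Expand the finite products as

$$
\prod_{k\le m}\big(1-z/\alpha_k(y)\big)=\sum_{n\le m}q_n^m(y)\,e_n(z).
$$

All $q_n^m$ are nonnegative. This follows by induction on $m$ from

$$
(\alpha_{m+1}-z)e_n=(\lambda_n-z)e_n+(\alpha_{m+1}-\lambda_n)e_n,
$$

because $(\lambda_n-z)e_n$ is a positive multiple of $e_{n+1}$ and $\alpha_{m+1}\ge\lambda_n$ for $n\le m$.

Each $q_n^m$ is a fixed linear combination of the values of the product at $\lambda_0,\dots,\lambda_n$. As $m\to\infty$, it therefore converges to a function $q_n\ge0$ in the span of $\phi_0,\dots,\phi_n$, with $q_0=1$.

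Fix $z\in(0,\lambda_1)$, so that $-z\le e_n(z)<0$ for $n\ge1$. For every $R>0$,

$$
\sum_{n\ge N}q_n^m(y)\,|e_n(z)|\le\frac{z\,\phi(-R,y)}{e_N(-R)} .
$$

Take $y'>y$. Since $\alpha_k(y')\ge\lambda_{k-1}$, the limit of the right side as $N\to\infty$ is at most

$$
z\Big(\frac1R+\frac1{\alpha_1(y')}\Big)\frac{\phi(-R,y)}{\phi(-R,y')}.
$$

The last ratio equals $\mathbb E_ye^{-R\tau_{y'}}$, which tends to zero as $R\to\infty$. The tails of the expansion are thus small uniformly in $m$, and

$$
1-\phi(z,y)=\sum_{n\ge1}q_n(y)\,|e_n(z)|. \tag{14}
$$

In particular, $\phi(z,\cdot)\le1$. Since $z$ is not an eigenvalue, Lemma 5(b) gives $-\phi(z,\cdot)\sim A\vartheta_z$ at $r$ for some $A>0$. So the left side of (14) is $\pi$-integrable. By (13) and monotone convergence, it is also $\mu_0$-integrable.

Markov's inequality now gives $\mu_0([y,r))\le C/\vartheta_z(y)$ near $r$. By Lemma 5(b),

$$
\int^r\mu_0([y,r))^2\,ds(y)<\infty .
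$$

Integration by parts and the Cauchy–Schwarz inequality show that $\mu_0|_{[x_*,r)}$ belongs to the space $\mathcal H$ of Appendix C, for every interior point $x_*$.

**Step 4: an entire function.** Let $\varphi\in C_c^\infty((x_*,r))$ have $\pi$-mean zero, and put

$$
F(z)=\int_0^\infty e^{zt}\,\mathbb E\varphi(X(t))\,dt .
$$

By the decay assumption, $F$ is entire. It is bounded on the imaginary axis and tends to zero as $z\to-\infty$. For $\operatorname{Re}z<0$, the strong Markov property at $x_*$ gives

$$
F(z)=\Big\langle(-L-z)^{-1}\Big(\mu_0|_{[x_*,r)}+\delta_{x_*}\int_{y<x_*}\frac{\phi(z,y)}{\phi(z,x_*)}\,\mu_0(dy)\Big),\ \varphi\Big\rangle .
$$

This identity extends analytically to all nonreal $z$. The resolvent on $\mathcal H$ has norm at most $1/|\operatorname{Im}z|$. For $y\le x_*$ we have $|\phi(z,y)|\le\phi(-|z|,x_*)=e^{o(|z|)}$. Therefore

$$
|F(z)\,\phi(z,x_*)|\le e^{o(|z|)}/|\operatorname{Im}z|\qquad(|z|\to\infty).
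$$

The submean inequality for the logarithm on unit discs removes the denominator. So $F\,\phi(\cdot,x_*)$ has exponential type zero, as does $\phi(\cdot,x_*)$.

The Nevanlinna characteristic of their entire quotient $F$ at radius $R$ is then $o(R)$, so $F$ also has exponential type zero. By the Phragmén–Lindelöf theorem, such a function is constant if it is bounded on a line. Hence $F=0$.

Thus $\mathbb E\varphi(X(t))=0$ for all $t>0$. Since $x_*$ and $\varphi$ were arbitrary, $\mu(t)=\pi$ for all $t>0$. Letting $t\to0$ gives $\mu_0=\pi$. ∎
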